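\documentclass[reqno]{amsart}
\usepackage[a4paper]{geometry}
\usepackage{mathtools,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{openproblem}{Open problem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\di}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\spt}{spt}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\osc}{osc}

\title{Sharp Rates for the Quantitative Uniqueness of Kantorovich Potentials}
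\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study how much two optimal dual potentials can differ when the support of one marginal is within Hausdorff distance $\eps$ of a connected set $\Omega\subseteq\R^d$. For $\mathcal C^{1,\alpha}$ costs, Ford proved a bound of order $\eps^{\alpha/(1+\alpha)}$ if $\Omega$ is connected by arcs of bounded length and total curvature, and asked whether this exponent is optimal.

We first remove the curvature hypothesis. Bounded length alone gives the rate $\eps^{\alpha/(1+(d-1)\alpha)}$, which in the plane is Ford's rate. We then improve the exponent on all H\"older domains. On Lipschitz domains the rate is $\eps^\alpha$ for $\alpha<1$ and $\eps\sqrt{\log(1/\eps)}$ for $\alpha=1$. For $d\ge2$ all these rates are optimal, including the logarithm, and Ford's rate is attained when $\Omega$ is a segment.
\end{abstract}

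\maketitle
\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction}

Let $\rho$ and $\mu$ be probability measures on closed sets $\X,\Y\subseteq\R^d$. The problem of transporting $\rho$ to $\mu$ with cost $c:\X\times\Y\to\R$ has the dual
\begin{equation}\label{eq:dual}
\max\left\{\int\phi\di\rho+\int\psi\di\mu\;:\;\phi(x)+\psi(y)\le c(x,y)\ \text{on }\X\times\Y\right\},
\end{equation}
posed over integrable functions with values in $\R\cup\{-\infty\}$. Write $\Phi_c(\rho,\mu)$ for the set of first components of maximisers, the \emph{Kantorovich potentials}. As in \cite{Ford}, we measure their failure to be unique up to a constant by
\[
\diam_{L^\infty}\Phi_c(\rho,\mu):=\sup_{\phi_0,\phi_1\in\Phi_c(\rho,\mu)}\ \inf_{l\in\R}\|\phi_0-\phi_1-l\|_{L^\infty(\rho)}.
\]
For a bounded set $\Omega\subseteq\X$, the worst case over all supports close to $\Omega$ in the Hausdorff distance $d_H$ is
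\[
\D_c(\Omega,\eps):=\sup\big\{\diam_{L^\infty}\Phi_c(\rho,\mu):\rho\in\PP(\X),\ \mu\in\PP(\Y),\ d_H(\spt\rho,\Omega)<\eps\big\}.
\]
We take $0<\eps\le1/3$ throughout.

For a Lipschitz map $\omega$ on $[0,1]$ with $\dot\omega\in BV$, put
\[
[\omega]:=\|\dot\omega\|_{L^\infty}+|\ddot\omega|([0,1]).
\]
Let $C_\Omega$ be the supremum, over pairs of points of $\Omega$, of the infimum of $[\omega]$ over curves joining them in $\Omega$. Ford's main quantitative result \cite[Theorem 1.5]{Ford} gives, for costs of class $\mathcal C^{1,\alpha}$,
\begin{equation}\label{eq:ford}
\D_c(\Omega,\eps)\le C(1+C_\Omega)^2\,\eps^{\frac{\alpha}{1+\alpha}}.
\end{equation}
We answer two questions which this estimate leaves open.
\begin{enumerate}[label=(\Roman*)]
\item Qualitative uniqueness needs only rectifiable paths \cite[Theorem 1.2]{Ford}. Is there a rate when the length of paths is controlled but their curvature is not?
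\item Is the exponent in \eqref{eq:ford} optimal, and what is the true rate on a domain?
\end{enumerate}
The first half of (II) is asked in \cite[Section 1.5]{Ford}. For the quadratic cost and $d\ge2$, the answers are as follows.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l|c|c}
Class of sets $\Omega$ & Rate in \eqref{eq:ford} & Optimal rate\\\hline
paths of bounded length & none & $\eps^{1/d}$\\
paths of bounded length and curvature & $\eps^{1/2}$ & $\eps^{1/2}$\\
$\mathcal C^{0,\beta}$ domains, $0<\beta<1$ & $\eps^{1/2}$ & $\eps^{(1+\beta)/2}$\\
Lipschitz domains, convex bodies & $\eps^{1/2}$ & $\eps\sqrt{\log(1/\eps)}$
\end{tabular}
\end{center}

\subsection{Contributions to quantitative uniqueness}
We need only one side of the Taylor estimate for the cost, and only in the first variable.

\begin{assumption}\label{ass:cost}
The cost $c$ is bounded and continuous. There are $\alpha\in(0,1]$, $M>0$ and, for each $(x,y)\in\X\times\Y$, a vector $\nabla_xc(x,y)$ of norm at most $M$, such that
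\[
\forall z\in\X,\quad c(z,y)\le c(x,y)+\langle\nabla_xc(x,y),z-x\rangle+M|z-x|^{1+\alpha}.
\]
\end{assumption}

This holds for $c\in\mathcal C^{1,\alpha}(\X\times\Y)$ with $\X$ convex, and it passes to subsets of $\X$. For $p>1$, it holds on compact sets, with $\alpha=\min(p-1,1)$, for both
\[
c_p(x,y):=|x-y|^p\qquad\text{and}\qquad\tilde c_p(x,y):=\sum_{k=1}^d|x_k-y_k|^p.
\]

Our first theorem answers (I). Let $L_\Omega$ be the intrinsic diameter of $\Omega$, defined like $C_\Omega$ but with the length of $\omega$ in place of $[\omega]$. Thus $L_\Omega\le C_\Omega$.

\begin{theorem}\label{thm:length}
Under Assumption \ref{ass:cost}, every $\Omega\subseteq\X$ with $L_\Omega<\infty$ satisfies
\[
\D_c(\Omega,\eps)\le C_d\,M\,(1+L_\Omega)\,\eps^{\frac{\alpha}{1+(d-1)\alpha}},
\]
where $C_d$ depends only on $d$.
\end{theorem}

For $d=2$ this is \eqref{eq:ford} with no hypothesis on curvature. Our second theorem shows that the exponent improves once $\Omega$ has some thickness.

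\begin{assumption}\label{ass:cusp}
The set $\Omega$ is non-empty, bounded, open and connected. There are $\beta,a\in(0,1]$ such that each $z\in\Omega$ admits a unit vector $\nu$ with
\[
B(z+t\nu,at^{1/\beta})\subseteq\Omega\qquad\text{for }0<t\le a.
\]
\end{assumption}

Bounded $\mathcal C^{0,\beta}$ domains have this property. For $\beta=1$ it is the interior cone condition. Set
\[
\tau(\alpha,\beta):=\min\left\{\alpha,\ \beta+\frac{\alpha}{1+\alpha},\ \frac{1+\beta}{2}\right\}.
\]
Then $\tau(\alpha,0)=\alpha/(1+\alpha)$, and $\tau(\alpha,\beta)$ is strictly larger for every $\beta>0$.

\begin{theorem}\label{thm:domain}
Under Assumptions \ref{ass:cost} and \ref{ass:cusp}, there is $C=C(\Omega,\alpha,\beta,a)$ such that
\[
\D_c(\Omega,\eps)\le CM\begin{cases}
\eps^{\tau(\alpha,\beta)}&\text{if }\beta<1,\\
\eps^\alpha&\text{if }\beta=1,\ \alpha<1,\\
\eps\sqrt{\log(1/\eps)}&\text{if }\beta=1,\ \alpha=1.
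\end{cases}
\]
\end{theorem}

For the cost $c_p$ with $1<p<2$, the exponent in \eqref{eq:ford} is $1-1/p$. This can be improved with no further hypothesis on $\Omega$.

\begin{theorem}\label{thm:p}
Let $1<p<2$, let $\X,\Y$ be compact, and suppose $C_\Omega<\infty$. There is $C=C(p,\X,\Y,C_\Omega)$ such that
\[
\D_{c_p}(\Omega,\eps)\le C\begin{cases}\eps^{\min(p-1,\,1/2)}&\text{if }p\ne3/2,\\ \eps^{1/2}\log(1/\eps)&\text{if }p=3/2.\end{cases}
\]
\end{theorem}

For empirical measures, \cite[Theorem 1.8]{Ford} gives the rate $(\log N/N)^{\alpha/(s(1+\alpha))}$, with Lipschitz domains and $\mathcal C^{1,1}$ submanifolds as its two examples. In both we gain a factor $1+\alpha$ in the power of $N$.

\begin{corollary}\label{cor:emp}
Let $c$ satisfy Assumption \ref{ass:cost}. Let $\spt\rho$ be either the closure of a bounded Lipschitz domain, in which case $s:=d$, or a compact connected $\mathcal C^{1,1}$ submanifold of dimension $s\ge1$, possibly with boundary. Suppose that $\rho(B(x,r))\ge br^s$ for some $b>0$, all $x\in\spt\rho$ and all $r\le1$. Let $\rho_N$ be the empirical measure of $N$ independent samples of $\rho$. For each $A>0$ there is $C$ such that, for large $N$, with probability at least $1-N^{-A}$,
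\[
\sup_{\mu\in\PP(\Y)}\diam_{L^\infty}\Phi_c(\rho_N,\mu)\le C\left(\frac{\log N}{N}\right)^{\alpha/s}\times\begin{cases}1&\text{if }\alpha<1,\\\sqrt{\log N}&\text{if }\alpha=1.\end{cases}
\]
\end{corollary}

\subsection{Optimality of the rates}
Writing $x=(x',x_d)\in\R^{d-1}\times\R$, consider the segment and the $\mathcal C^{0,\beta}$ domains
\[
\Omega^0:=\{0\}\times[0,1],\qquad\Omega^\beta:=\{|x'|^\beta<x_d<1\}\quad(0<\beta<1).
\]

\begin{theorem}\label{thm:sharp}
Let $d\ge2$, $p>1$ and $\alpha=\min(p-1,1)$. Let $c=\tilde c_p$ if $p<2$ and $c=c_p$ if $p\ge2$. In each statement below, $\X=\Y$ is a sufficiently large closed ball, $\eps$ is sufficiently small, and neither the ball nor $C$ depends on $\eps$.
\begin{enumerate}[label=(\roman*)]
\item There is a polygonal arc $P\subseteq[0,1]^d$ of length at most $d$, depending on $\eps$, with $\D_c(P,\eps)\ge C^{-1}\eps^{\alpha/(1+(d-1)\alpha)}$.
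\item For $0\le\beta<1$, we have $\D_c(\Omega^\beta,\eps)\ge C^{-1}\eps^{\tau(\alpha,\beta)}$. In particular, the exponent in \eqref{eq:ford} is optimal for a segment.
\item For every $\Omega$ satisfying Assumption \ref{ass:cusp} with $\beta=1$, we have $\D_c(\Omega,\eps)\ge C^{-1}\eps^\alpha$ if $p<2$, and $\D_c(\Omega,\eps)\ge C^{-1}\eps\sqrt{\log(1/\eps)}$ if $p\ge2$.
\item If $p<2$, then $\D_{c_p}(\Omega,\eps)\ge C^{-1}\eps^{p-1}$ for every bounded $\Omega$ with more than one point, and $\D_{c_p}(\Omega^0,\eps)\ge C^{-1}\eps^{1/2}$.
\end{enumerate}
\end{theorem}

The order of $\D_{c_p}(\Omega,\eps)$ is thus determined for every $p>1$ and every bounded Lipschitz domain in dimension $d\ge2$. Part (iii) also shows that the linear rate proved for Cartesian grids in \cite[Theorem 1.7]{Ford} fails for general $\eps$-nets of a cube.

\subsection{Choosing chains of points}
We explain the method for two convex functions $f_0,f_1$ which share a subgradient $g(x)$ at each point $x$ of a set $S$. For any chain $x_0,\dots,x_n$ in $S$, the difference $u=f_1-f_0$ satisfies
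\begin{equation}\label{eq:chain}
|u(x_n)-u(x_0)|\le\sum_{i=0}^{n-1}\langle g(x_{i+1})-g(x_i),x_{i+1}-x_i\rangle.
\end{equation}
Ford takes the $x_i$ near equally spaced points of a curve and sums by parts. The curve contributes $O(1/n)$, and moving each point onto $S$ costs $O(\eps)$. The best $n$ gives $\sqrt\eps$.

For Theorem \ref{thm:length} we let the gradients select the chain. Starting from a chain with steps of size $\eps$, we follow the polygonal line through the $g(x_i)$ and skip ahead whenever it returns close to itself. What remains is short, because a neighbourhood of it must fit in a bounded set with little overlap.

For Theorem \ref{thm:domain} we keep the summation by parts and improve the other term. The cost of moving a point onto $S$ is bounded by a discrete Laplacian of $f_0+f_1$. The mean of this Laplacian over a ball of radius $r$ is $O(\eps^2/r)$, so we gain by averaging over a family of curves which fills a tube.

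\subsection{Related works}
For qualitative uniqueness, see \cite[Proposition 7.18]{San}, \cite{SHM} and \cite{Ford}. The chains in \eqref{eq:chain} originate with Rockafellar \cite{Roc}. They describe extremal potentials in \cite{BR} and characterise revenue equivalence in \cite{HMUV}. Their use for diameter bounds is due to Ford \cite{Ford}, whose paper is the closest to this one, and we know of no later improvement of \eqref{eq:ford}. The summation by parts in Proposition \ref{prop:tube} is taken from \cite[Lemma 4.4]{Ford}.

Ford's subsequent paper \cite{Ford2} proves sharp diameter bounds for the set of optimal \emph{plans}. Estimates for potentials such as those in \cite{DM,LM,GMS} address a different question, in which the source has a density and the target is perturbed.

Several of our ingredients have precedents. Bounding the mean local oscillation of the gradient of a convex function through its Laplacian is an idea of Carlier, Delalande and M\'erigot \cite{CDM}, developed further in \cite[Theorem 2.2]{Ford2}. Lemma \ref{lem:error} is a finite-difference relative of those estimates. Loop erasure and averaging over families of curves are standard devices. The proof of Theorem \ref{thm:p} measures a set of values, as in Sard's theorem, and the arc in Theorem \ref{thm:sharp}(i) is in the spirit of Whitney's example \cite{Whi}.

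\subsection{Open problems}
Two logarithmic factors remain undecided.
\begin{openproblem}
Is a logarithmic correction necessary in Theorem \ref{thm:p} when $p=3/2$?
\end{openproblem}
\begin{openproblem}
The nets in Theorem \ref{thm:sharp}(iii) are specially designed. What is the correct power of $\log N$ for the random nets of Corollary \ref{cor:emp}?
\end{openproblem}

\subsection{Structure of the paper}
\begin{itemize}
\item Section \ref{sec:pot} reduces both upper and lower bounds to inequalities on finite sets.
\item Section \ref{sec:geo} contains the two main estimates, along chains and along tubes.
\item Section \ref{sec:quant} proves Theorems \ref{thm:length}, \ref{thm:domain} and \ref{thm:p}, and Corollary \ref{cor:emp}.
\item Section \ref{sec:ex} gives the examples which prove Theorem \ref{thm:sharp}.
\end{itemize}

\section{Kantorovich potentials}\label{sec:pot}

We use Kantorovich duality in the following form \cite[Theorem 5.10]{Vil}. For a bounded continuous cost, optimal plans and maximisers of \eqref{eq:dual} exist. A coupling $\gamma$ of $\rho$ and $\mu$ and an admissible pair $(\phi,\psi)$ are both optimal if and only if $\phi(x)+\psi(y)=c(x,y)$ holds $\gamma$-almost everywhere.

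We also use a consequence of the compactness of $\overline\Omega$. If $d_H(S,\Omega)<\eps$, then any two points of $S$ lie in a finite subset $S'\subseteq S$ with $d_H(S',\Omega)<\eps$.

\subsection{Reduction to functions with a common slope}\label{sec:red}
Suppose $d_H(\spt\rho,\Omega)<\eps$, and let $(\phi_0,\psi_0)$ and $(\phi_1,\psi_1)$ be maximisers. An optimal plan is concentrated on a $\sigma$-compact subset of $\spt\rho\times\Y$ on which both pairs satisfy the constraint with equality. The projection $S$ of this set has full $\rho$-measure. It is therefore dense in $\spt\rho$, and $d_H(S,\Omega)<\eps$. Each $x\in S$ has a point $y(x)\in\Y$ such that
\begin{equation}\label{eq:csup}
\phi_j(z)-\phi_j(x)\le c(z,y(x))-c(x,y(x))\qquad(z\in S,\ j=0,1).
\end{equation}
Under Assumption \ref{ass:cost}, put $f_j=-\phi_j/M$ and $g(x)=-\nabla_xc(x,y(x))/M$. Then
\begin{equation}\label{eq:slope}
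|g(x)|\le1,\qquad f_j(z)\ge f_j(x)+\langle g(x),z-x\rangle-|z-x|^{1+\alpha}\qquad(x,z\in S,\ j=0,1).
\end{equation}
To bound $\D_c(\Omega,\eps)/M$, it suffices to bound the oscillation $\osc_Su$ of $u:=f_1-f_0$. By the remark above, we may assume that $S$ is finite. For $z\in\overline\Omega$, we write $\pi(z)$ for a nearest point of $S$, so that $|\pi(z)-z|<\eps$.

\subsection{Building pairs of potentials}
Given a convex function $f$ and a choice of subgradients $g(x)\in\partial f(x)$, write
\[
B_f(z,x):=f(z)-f(x)-\langle g(x),z-x\rangle\ge0.
\]

\begin{lemma}\label{lem:build}
Let $p>1$ and $c\in\{c_p,\tilde c_p\}$. Suppose that $d_H(S,\Omega)<\eps$, that $f:\R^d\to\R$ is convex, and that $g(x)\in\partial f(x)$ and $|g(x)|\le G$ for $x\in S$. Let $u:S\to\R$ satisfy one of the following for all $x,z\in S$:
\begin{enumerate}[label=(\alph*)]
\item $|u(z)-u(x)|\le B_f(z,x)$;
\item $|u(z)-u(x)|\le B_f(z,x)+|z_d-x_d|^{1+\alpha}$, where $g_d\equiv0$ and $c,\alpha$ are as in Theorem \ref{thm:sharp};
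\item $|u(z)-u(x)|\le|z-x|^p$, where $p<2$ and $f\equiv0$.
\end{enumerate}
If $\X$ and $\Y$ contain a ball depending only on $\Omega,G,p$, then $\D_c(\Omega,\eps)\ge\frac12\osc_Su$.
\end{lemma}

\begin{proof}
We may assume that $S$ is finite. When $p\ge2$, case (b) becomes case (a) on adding $x_d^2$ to $f$. So in case (b) we may assume $c=\tilde c_p$ and $p=1+\alpha$.

Let $y(x)$ solve $\nabla_xc(x,y(x))=-g(x)$. The distance $|y(x)-x|$ is bounded in terms of $G,p,d$. Since $c(\cdot,y)$ is convex,
\[
R(z,x):=c(z,y(x))-c(x,y(x))+\langle g(x),z-x\rangle\ge0.
\]
In case (b) we have $y(x)_d=x_d$, so convexity in the other coordinates gives $R(z,x)\ge|z_d-x_d|^p$. In case (c) we have $y(x)=x$, so $R(z,x)\ge|z-x|^p$. In every case, $|u(z)-u(x)|\le B_f(z,x)+R(z,x)$. Hence $\phi_0=-f$ and $\phi_1=-f-u$ both satisfy \eqref{eq:csup}.

Let $\rho$ be uniform on $S$ and let $\mu=y_\#\rho$. Set $\phi_j=-\infty$ outside $S$ and $\psi_j=\min_{z\in S}[c(z,\cdot)-\phi_j(z)]$. Both pairs are admissible, with equality at each $(x,y(x))$, so both are optimal. Finally, $\inf_l\|u-l\|_{L^\infty(\rho)}=\frac12\osc_Su$.
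\end{proof}

\section{Geometry of chains and tubes}\label{sec:geo}

In this section $C$ denotes constants depending only on $d$.

\subsection{Erasing loops of gradients}

\begin{lemma}\label{lem:loop}
Let $h>0$ and $0<\eta\le1$. Let $x_0,\dots,x_n$ and $g_0,\dots,g_n$ be points of $\R^d$ with $|x_{i+1}-x_i|\le h$ and $|g_i|\le3$. Suppose that two real sequences $a=a^0$ and $a=a^1$ both satisfy
\begin{equation}\label{eq:approx}
a_j\ge a_i+\langle g_i,x_j-x_i\rangle-\eta|x_j-x_i|\qquad(0\le i,j\le n).
\end{equation}
Then $u=a^1-a^0$ satisfies $|u_n-u_0|\le Ch(\eta n+\eta^{1-d})$.
\end{lemma}

\begin{proof}
Define all terms of index $n+1$ to equal those of index $n$. For $0\le i\le n$, put
\[
s_i=|g_{i+1}-g_i|,\qquad T_i=[g_i,g_{i+1}]+\overline B(0,\eta).
\]
We first show that each element of $T_i$ is an approximate slope at $x_i$. For $j\ne i$, adding \eqref{eq:approx} for the pairs $(i,i+1)$ and $(i+1,j)$ gives
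\begin{align*}
a_j-a_i&\ge\langle g_{i+1},x_j-x_i\rangle-\langle g_{i+1}-g_i,x_{i+1}-x_i\rangle-\eta h(|j-i|+2)\\
&\ge\langle g_{i+1},x_j-x_i\rangle-hs_i-3\eta h|j-i|.
\end{align*}
The last bound also holds with $g_i$ in place of $g_{i+1}$, directly by \eqref{eq:approx}. Taking convex combinations, and then perturbing the slope by at most $\eta$, we obtain
\[
\forall q\in T_i,\quad a_j-a_i\ge\langle q,x_j-x_i\rangle-hs_i-4\eta h|j-i|.
\]
If $q\in T_i\cap T_j$, we may also exchange $i$ and $j$. The two inequalities confine $a^0_j-a^0_i$ and $a^1_j-a^1_i$ to the same interval, whence
\begin{equation}\label{eq:jump}
T_i\cap T_j\ne\emptyset\quad\Longrightarrow\quad|u_j-u_i|\le h\big(s_i+s_j+8\eta|j-i|\big).
\end{equation}

Set $i_0=0$. While $i_k<n$, let $i_{k+1}$ be the largest $j\le n$ such that $T_j$ meets $T_{i_k}$. Since $g_{i+1}\in T_i\cap T_{i+1}$, these indices increase strictly and end at some $i_K=n$. By maximality, $T_{i_k}$ and $T_{i_l}$ are disjoint when $l\ge k+2$. Thus no point lies in more than two of the sets $T_{i_k}$.

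Each $T_i$ lies in $\overline B(0,4)$ and contains a cylinder of length $s_i$ and radius $\eta$. Comparing volumes gives $\eta^{d-1}\sum_ks_{i_k}\le C$. Summing \eqref{eq:jump} over the pairs $(i_k,i_{k+1})$ completes the proof.
\end{proof}

\subsection{The mean cost of moving onto the support}
Let $S$ be finite with $d_H(S,\Omega)<\eps$, and assume \eqref{eq:slope}. For $z\in\R^d$ define
\[
F_j(z):=\max_{x\in S}\big[f_j(x)+\langle g(x),z-x\rangle-|z-x|^{1+\alpha}\big],\qquad U:=F_1-F_0.
\]
By \eqref{eq:slope}, $F_j=f_j$ on $S$, so $U$ extends $u$. Put $H=1+\diam\Omega$. The functions $F_j$ are $CH$-Lipschitz on the convex hull of the $2\sqrt d$-neighbourhood of $\Omega$. All points used below lie in this set.

\begin{lemma}\label{lem:error}
There is a continuous function $e:\overline\Omega\to[0,\infty)$ such that, for $z,z'\in\overline\Omega$,
\begin{equation}\label{eq:twopoint}
|U(z')-U(z)|\le\langle g(\pi(z'))-g(\pi(z)),z'-z\rangle+e(z)+e(z')+4|z'-z|^{1+\alpha},
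\end{equation}
and such that, whenever $r\ge0$ and $\overline B(z,r)\subseteq\overline\Omega$,
\begin{equation}\label{eq:mean}
\frac1{|B_1|}\int_{B_1}e(z+r\xi)\di\xi\le CH\left(\frac{\eps^2}{\eps+r}+\eps^{1+\alpha}\right).
\end{equation}
Here $B_1$ is the unit ball.
\end{lemma}

\begin{proof}
Let $F$ be $F_0$ or $F_1$. With $\mathbf e_1,\dots,\mathbf e_d$ the standard basis, put $h_k=2\sqrt d\,\eps\,\mathbf e_k$ and
\[
\Delta_\eps F(z):=\sum_{k=1}^d\big[F(z+h_k)+F(z-h_k)-2F(z)\big].
\]
The gradient of $|\cdot|^{1+\alpha}$ is globally $\alpha$-H\"older, with an absolute constant; see the computation in \cite[Appendix A]{Ford}. Let $q(w)$ be the gradient at $w$ of a function attaining the maximum which defines $F(w)$. Then
\begin{equation}\label{eq:semi}
F(w')\ge F(w)+\langle q(w),w'-w\rangle-C|w'-w|^{1+\alpha}\qquad(w,w'\in\R^d).
\end{equation}

Fix $z\in\overline\Omega$. Put $x=\pi(z)$, $v=x-z$ and $G(w)=F(z+w)-F(z)-\langle q(z),w\rangle$. By \eqref{eq:semi}, $G\ge-C\eps^{1+\alpha}$ at $v$ and at the points $\pm h_k$. The vector $2v$ is a convex combination of the $\pm h_k$. Averaging \eqref{eq:semi} with these weights, for $w=z+2v$ and $w'=z\pm h_k$, gives
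\[
G(2v)\le\max_{k,\pm}G(\pm h_k)+C\eps^{1+\alpha}\le\sum_{k,\pm}G(\pm h_k)+C\eps^{1+\alpha}=\Delta_\eps F(z)+C\eps^{1+\alpha}.
\]
The definition of $F$ also gives $F(x+v)\ge F(x)+\langle g(x),v\rangle-\eps^{1+\alpha}$. Consequently
\begin{align*}
F(z)-F(x)-\langle g(x),z-x\rangle&\le F(z)-2F(z+v)+F(z+2v)+\eps^{1+\alpha}\\
&=G(2v)-2G(v)+\eps^{1+\alpha}\le\Delta_\eps F(z)+C\eps^{1+\alpha}.
\end{align*}
Combine this with $F(z')\ge F(x)+\langle g(x),z'-x\rangle-|z'-x|^{1+\alpha}$. For some $C_0=C_0(d)$, we obtain
\begin{equation}\label{eq:oneside}
F(z')-F(z)\ge\langle g(\pi(z)),z'-z\rangle-\big(\Delta_\eps F(z)+C_0\eps^{1+\alpha}\big)-2|z'-z|^{1+\alpha}.
\end{equation}
The term in parentheses is non-negative, as the choice $z'=z$ shows. Define
\[
e:=\Delta_\eps F_0+\Delta_\eps F_1+2C_0\eps^{1+\alpha}.
\]
Applying \eqref{eq:oneside} to $F_0$ and $F_1$, in both orders of $z,z'$, proves \eqref{eq:twopoint}.

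For \eqref{eq:mean}, let $D_k(w)=F(w+h_k)-F(w)$, so that $|D_k|\le CH\eps$ and $\Delta_\eps F=\sum_k[D_k-D_k(\cdot-h_k)]$. The pointwise bound settles the case $r\le\eps$. For a ball $B\subseteq\overline\Omega$ of radius $r>\eps$,
\[
\int_B\Delta_\eps F=\sum_k\left(\int_BD_k-\int_{B-h_k}D_k\right)\le CH\eps\sum_k|B\,\triangle\,(B-h_k)|\le CH\eps^2r^{d-1}.\qedhere
\]
\end{proof}

\subsection{Oscillation along a tube}
A \emph{tube} is a pair of Lipschitz maps $\omega:[0,1]\to\R^d$ and $r:[0,1]\to[0,\infty)$, with derivatives in $BV$, such that $\overline B(\omega(t),r(t))\subseteq\overline\Omega$ for all $t$. Write $\overline U(z,r)$ for the mean of $U$ over $B(z,r)$, with $\overline U(z,0)=U(z)$.

\begin{proposition}\label{prop:tube}
For a tube $(\omega,r)$, set
\[
\kappa=[\omega]+[r],\qquad E=\eps^{1+\alpha}+\int_0^1\frac{\eps^2}{\eps+r(t)}\di t.
\]
Then
\[
\big|\overline U(\omega(1),r(1))-\overline U(\omega(0),r(0))\big|\le CH\left(\eps+\sqrt{\kappa E}+\kappa E^{\frac\alpha{1+\alpha}}\right).
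\]
\end{proposition}

\begin{proof}
For $\xi\in B_1$, the curve $\omega_\xi=\omega+r\xi$ lies in $\overline\Omega$ and has $[\omega_\xi]\le\kappa$. Fix an integer $n\ge1$ and a shift $s\in[0,1/n]$. For $0\le i\le n-1$, put $z_i=\omega_\xi(s+i/n)$ and $g_i=g(\pi(z_i))$. Then $|z_{i+1}-z_i|\le\kappa/n$, and
\[
\sum_{i=1}^{n-2}|z_{i+1}-2z_i+z_{i-1}|\le\int_{1/n}^1|\dot\omega_\xi(t)-\dot\omega_\xi(t-1/n)|\di t\le\frac\kappa n.
\]
Since $|g_i|\le1$, summation by parts gives $\sum_{i=0}^{n-2}\langle g_{i+1}-g_i,z_{i+1}-z_i\rangle\le3\kappa/n$.

Sum \eqref{eq:twopoint} along the $z_i$, and use the Lipschitz bound for $U$ on the two end pieces of the curve. This yields
\[
|U(\omega_\xi(1))-U(\omega_\xi(0))|\le\frac{CH\kappa}{n}+\frac{4\kappa^{1+\alpha}}{n^\alpha}+2\sum_{i=0}^{n-1}e\big(\omega_\xi(s+i/n)\big).
\]
The mean of the last sum over $s$ is $n\int_0^1e(\omega_\xi(t))\di t$. By \eqref{eq:mean}, the mean of this over $\xi$ is at most $CHnE$. The quantity to be estimated is therefore at most
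\[
CH\big(\kappa/n+\kappa^{1+\alpha}n^{-\alpha}+nE\big).
\]
Choose $n=1+\lfloor\sqrt{\kappa/E}+\kappa E^{-1/(1+\alpha)}\rfloor$ and use $E\le2\eps$.
\end{proof}

Tubes with $r\equiv0$ have $E\le2\eps$, so Proposition \ref{prop:tube} contains \eqref{eq:ford}.

\section{Quantitative uniqueness}\label{sec:quant}

We keep the notation of Section \ref{sec:red}. Constants may now depend on the quantities allowed in the statement being proved.

\subsection{Proof of Theorem \ref{thm:length}: Paths of bounded length}
Put
\[
h=3\eps\le1,\qquad\eta=h^{\frac{\alpha}{1+(d-1)\alpha}},\qquad\Lambda=\eta^{1-1/\alpha}.
\]
Thus $h=\eta^{d-1+1/\alpha}$ and $\Lambda h=\eta^d$. Considering separately the cases $t^\alpha\le\eta$ and $t^\alpha>\eta$, we see that
\begin{equation}\label{eq:young}
t^{1+\alpha}\le\eta t+\Lambda t^2\qquad(t\ge0).
\end{equation}

Given two points of $S$, choose points of $\Omega$ within $\eps$ of them, and join these by a path in $\Omega$ of length at most $L_\Omega+1$. Cut the path into $N=\lceil(L_\Omega+1)/\eps\rceil$ arcs of equal length, and move the interior cutting points onto $S$ by $\pi$. We obtain a chain $x_0,\dots,x_N$ in $S$ between the given points, with steps of length at most $h$.

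Consider a block of $n\le\eta^{-d}$ consecutive steps, starting at a point $x_*$. On this block define
\[
a^j_i=f_j(x_i)+\Lambda|x_i-x_*|^2,\qquad g_i=g(x_i)+2\Lambda(x_i-x_*).
\]
By \eqref{eq:slope} and \eqref{eq:young}, both sequences satisfy \eqref{eq:approx}. Moreover $|g_i|\le1+2\Lambda nh\le3$. By Lemma \ref{lem:loop}, the values of $u$ at the two ends of the block differ by at most $Ch\eta^{1-d}$.

The chain splits into at most $1+2N\eta^d$ such blocks. Therefore
\[
|u(x_N)-u(x_0)|\le C(\eta^{1/\alpha}+Nh\eta)\le C(1+L_\Omega)\eta,
\]
which is the required bound. \qed

\subsection{Proof of Theorem \ref{thm:domain}: H\"older and Lipschitz domains}
Each point of $S$ is within $\eps$ of $\Omega$, and $U$ is Lipschitz. It therefore suffices to bound $\osc_\Omega U$. Put $r_1=a^{1+1/\beta}$ and $K_1=\{w:\dist(w,\R^d\setminus\Omega)\ge r_1\}$.

\emph{Step 1: the interior.} Cover the compact set $K_1$ by finitely many balls with closures in $\Omega$, and join their centres to a fixed point by polygonal lines in $\Omega$. This gives $r_2\in(0,r_1]$ such that any $w,w'\in K_1$ are joined by a polygonal line with boundedly many edges, at distance at least $r_2$ from $\R^d\setminus\Omega$.

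Shrink the ball $B(w,r_1)$ to radius $r_2$, slide it along the line, and expand it again. This uses boundedly many affine tubes, each with $\kappa\le C$ and $E\le C\eps^{1+\alpha}$. Since $(1+\alpha)/2\ge\alpha$, Proposition \ref{prop:tube} gives
\[
|\overline U(w,r_1)-\overline U(w',r_1)|\le C\eps^\alpha.
\]
For $z\in\Omega$ and $\nu$ as in Assumption \ref{ass:cusp}, we have $z+a\nu\in K_1$. It remains to bound
\[
I(z):=|U(z)-\overline U(z+a\nu,r_1)|.
\]

\emph{Step 2: the case $\beta=1$.} The tube $\omega(t)=z+at\nu$, $r(t)=a^2t$ has
\[
\kappa\le2,\qquad E\le\eps^{1+\alpha}+C\eps^2\log(1/\eps).
\]
If $\alpha<1$, then $E\le C\eps^{1+\alpha}$ and so $I(z)\le C\eps^\alpha$. If $\alpha=1$, we get $I(z)\le C\eps\sqrt{\log(1/\eps)}$.

\emph{Step 3: the case $\beta<1$.} Let $t_k=a2^{-k}$, and let $K$ be the least integer with $2^{-K}\le\eps^\beta$. Split the family of balls $B(z+t\nu,at^{1/\beta})$ according to the intervals $[t_{k+1},t_k]$, $0\le k<K$, and $[0,t_K]$. Parametrise each piece affinely by $[0,1]$. The function $t^{1/\beta}$ has a bounded monotone derivative on $[0,1]$, so the piece ending at $t_k$ is a tube with
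\[
\kappa\le Ct_k,\qquad E\le C\big(\eps^{1+\alpha}+\eps^2t_k^{-1/\beta}\big).
\]
For the last piece, the second bound follows from $E\le2\eps$ and $t_K^{1/\beta}\le\eps$. With $\sigma=\alpha/(1+\alpha)$, Proposition \ref{prop:tube} gives
\[
I(z)\le C\sum_{k=0}^K\left(\eps^\alpha t_k^{1/2}+\eps\,t_k^{(1-1/\beta)/2}+\eps^{2\sigma}t_k^{1-\sigma/\beta}\right).
\]
The first terms sum to at most $C\eps^\alpha$. Since $t_K$ is comparable to $\eps^\beta$, the second terms sum to at most $C\eps^{(1+\beta)/2}$. If $\beta<\sigma$, the third terms sum to at most $C\eps^{\beta+\sigma}$. If $\beta\ge\sigma$, they sum to at most $C\eps^{2\sigma}\log(1/\eps)$. This is absorbed by the first two bounds, because $2\sigma>\alpha$ when $\alpha<1$, and $2\sigma=1>(1+\beta)/2$ when $\alpha=1$. Hence $I(z)\le C\eps^{\tau(\alpha,\beta)}$. \qed

\subsection{Proof of Theorem \ref{thm:p}: The $p$-cost for $1<p<2$}
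The cost $c_p$ has a large Hessian only where its gradient is small. We exploit this by sorting points according to how far they are transported. In this proof we omit the normalisation by $M$, so $f_j=-\phi_j$ and $g(x)=-\nabla_xc_p(x,y(x))$.

\emph{Step 1: levels.} Let $r_k=2^k\eps$ and $\eta_k=\eps r_k^{p-1}$. The \emph{level} of $x\in S$ is the least $k\ge0$ with $|x-y(x)|\le r_k$. Only levels with $r_k\le C$ occur. We have
\[
|w+v|^p-|w|^p-p|w|^{p-2}\langle w,v\rangle\le C\min\big(|v|^p,|w|^{p-2}|v|^2\big).
\]
The first bound is the H\"older continuity of the gradient, and the second follows from the concavity of $t\mapsto t^{p/2}$. For $k\ge1$ we use the second bound. For $k=0$ we use the first, together with $|v|^p\le\eps^p+\eps^{p-2}|v|^2$. By \eqref{eq:csup}, a point $x$ of level $k$ then satisfies
\begin{equation}\label{eq:level}
|g(x)|\le2r_k^{p-1},\qquad f_j(z)\ge f_j(x)+\langle g(x),z-x\rangle-Cr_k^{p-2}|z-x|^2-C\eta_k\quad(z\in S).
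\end{equation}

Fix two points $x(0),x(1)\in S$. Choose a curve $\omega$ in $\Omega$ with $[\omega]\le C_\Omega+1$ whose endpoints are within $\eps$ of them. For $0<t<1$ let $x(t)=\pi(\omega(t))$. Write $u(t)=u(x(t))$, and let $T_k$ be the set of times at which $x(t)$ has level $k$.

If $t\in T_k$ and $t'\in T_{k'}$, with $k'\le k$ and $|t-t'|\le\eps$, then \eqref{eq:level} gives $|u(t)-u(t')|\le C_1\eta_k$. The interval between $u(t)$ and $u(t')$ therefore lies in
\[
V_k:=u(T_k)+[-C_1\eta_k,C_1\eta_k].
\]
Crossing $[0,1]$ in steps of length at most $\eps$, we see that the sets $V_k$ cover the interval between $u(0)$ and $u(1)$. Hence
\begin{equation}\label{eq:cover}
|u(1)-u(0)|\le\sum_k|V_k|.
\end{equation}

\emph{Step 2: the measure of $V_k$.} Fix $k$, and write $r=r_k$ and $\eta=\eta_k$. For $t\in T_k$ and $s\in[0,1]$, \eqref{eq:level} and $r\ge\eps$ imply
\[
f_j(x(s))\ge f_j(x(t))+\langle g(x(t)),\omega(s)-\omega(t)\rangle-C_2r^{p-2}(s-t)^2-C\eta.
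\]
Let $\chi(s)=\int_0^s|\ddot\omega|((0,s'))\di s'$. The function $s\mapsto\langle g(x(t)),\omega(s)\rangle+2r^{p-1}\chi(s)$ is convex and $Cr^{p-1}$-Lipschitz. Let $q(t)$ be one of its one-sided derivatives at $t$, increased by $2C_2r^{p-2}t$. Then $|q(t)|\le Cr^{p-2}$. The functions
\[
a^j(s)=f_j(x(s))+2r^{p-1}\chi(s)+C_2r^{p-2}s^2
\]
satisfy $a^j(s)\ge a^j(t)+q(t)(s-t)-C\eta$. Since $a^1-a^0=u$, it follows that
\begin{equation}\label{eq:q}
|u(t')-u(t)|\le(q(t')-q(t))(t'-t)+C\eta\qquad(t,t'\in T_k).
\end{equation}

Divide $[0,1]$ into $n=\lceil(\eps r)^{-1/2}\rceil$ equal intervals. In each interval $I$ which meets $T_k$, choose times $t_I\le t_I'$ in $I\cap T_k$ realising the oscillation of $u$ on $I\cap T_k$. This is possible because $S$ is finite. By \eqref{eq:q},
\[
\osc_{I\cap T_k}u\le\frac1n\big(q(t_I')-q(t_I)\big)_++C\eta.
\]
Consider the intervals of one parity on which the increment $q(t_I')-q(t_I)$ is positive. Successive ones are at distance at least $1/n$. By \eqref{eq:q}, $q$ decreases by at most $Cn\eta$ from the last chosen time in one to the first chosen time in the next. Telescoping, the positive increments sum to at most $2\sup|q|+Cn^2\eta$. Adding the two parities gives
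\[
|V_k|\le\sum_I\big(\osc_{I\cap T_k}u+2C_1\eta\big)\le C\left(\frac{r^{p-2}}n+n\eta\right)\le C\eps^{1/2}r^{p-3/2}.
\]

We insert this into \eqref{eq:cover} and sum over the dyadic values $\eps\le r_k\le C$. The result is $O(\eps^{p-1})$ for $p<3/2$, $O(\eps^{1/2}\log(1/\eps))$ for $p=3/2$, and $O(\eps^{1/2})$ for $p>3/2$. \qed

\subsection{Proof of Corollary \ref{cor:emp}: Empirical source measures}
A maximal $\eps/3$-separated subset of $\spt\rho$ has at most $C\eps^{-s}$ points. If each of them has a sample within distance $\eps/3$, then $d_H(\spt\rho_N,\spt\rho)<\eps$. This fails with probability at most $C\eps^{-s}\exp(-bN(\eps/3)^s)$. For $\eps=C'(\log N/N)^{1/s}$ with $C'$ large, that probability is at most $N^{-A}$. In the case of a domain, Theorem \ref{thm:domain} now applies.

In the case of a submanifold, cover it by finitely many relatively open sets $\Psi(D)$. Here $D\subseteq\R^s$ is a ball or half-ball, and $\Psi$ is a bi-Lipschitz $\mathcal C^{1,1}$ chart defined on a larger concentric ball or half-ball. We have $|\Psi(w')-\Psi(w)-D\Psi(w)(w'-w)|\le C|w'-w|^2$. So, after division by a constant, the functions $f_j\circ\Psi$ and the field $D\Psi^{\mathsf T}(g\circ\Psi)$ satisfy \eqref{eq:slope} on $D\cap\Psi^{-1}(S)$. For small $\eps$, this set is within Hausdorff distance $C\eps$ of $D$.

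The proof of Theorem \ref{thm:domain} uses only these two facts about the data. It therefore bounds the oscillation of $u$ on each $S\cap\Psi(D)$, at the rate for $\beta=1$. For small $\eps$, every non-empty intersection of two charts contains a point of $S$, and connectedness gives the global bound. \qed

\section{Optimality of the rates}\label{sec:ex}

The four examples below prove Theorem \ref{thm:sharp}. Each is an application of Lemma \ref{lem:build}, with $G$ independent of $\eps$.

\subsection{Example: Equal marginals}\label{sec:equal}
Let $p<2$ and $\delta=\eps/2$. Let $S$ be a maximal $\delta$-separated subset of $\Omega$, and let $\nu$ be a unit vector such that $\langle\cdot,\nu\rangle$ is not constant on $\Omega$. The function $u(x)=\delta^{p-1}\langle x,\nu\rangle$ satisfies Lemma \ref{lem:build}(c), and $\osc_Su\ge C^{-1}\eps^{p-1}$ for small $\eps$. This applies to both $c_p$ and $\tilde c_p$, and proves the first assertions of (iii) and (iv).

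\subsection{Example: A folded arc}
Let $m\ge2$ be the least integer for which $\delta:=m^{-(d-1)-1/\alpha}<\eps$. Then $1/m\ge\frac12\eps^{\alpha/(1+(d-1)\alpha)}$. Put $r_k=\delta m^k$ for $0\le k<d$ and $r_d=1$, so that $r_{d-1}=m^{-1/\alpha}$. Put $m_k=m$ for $k<d$ and $m_d=\lfloor1/r_{d-1}\rfloor$.

We construct arcs $P_k\subseteq\R^k$, and continuous functions $u_k$ which are non-decreasing along $P_k$, from $0$ to a value $U_k$. Start with $P_1=[0,(m-1)\delta]$ and $u_1(x)=x/m$.

For $2\le k\le d$, take the copies $P_{k-1}\times\{jr_{k-1}\}$, $0\le j<m_k$. Traverse them forwards for even $j$ and backwards for odd $j$, and link successive copies by segments parallel to $\mathbf e_k$. This is $P_k$. On copy $j$, let
\[
u_k=jU_{k-1}+u_{k-1}\quad(j\text{ even}),\qquad u_k=(j+1)U_{k-1}-u_{k-1}\quad(j\text{ odd}),
\]
and let $u_k$ be constant on the links.

By induction, $P_k$ is a union of edges of $\delta\Z^k$, lies in $\prod_{l\le k}[0,r_l]$, and has length at most $kr_k$. Also $U_k=m_kU_{k-1}$, so
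\[
\frac{r_k}{2m}\le U_k\le\frac{r_k}{m}\quad(k<d),\qquad U_d\ge\frac1{4m}.
\]
Let $W_l(t)=t^2/r_l$ for $l<d$, and $W_d(t)=|t|^{1+\alpha}$. In both cases $W_l(t)\ge|t|/m$ when $|t|\ge r_{l-1}$. We claim that
\begin{equation}\label{eq:snake}
|u_k(z)-u_k(x)|\le2\sum_{l\le k}W_l(z_l-x_l)\qquad(x,z\in P_k\cap\delta\Z^k).
\end{equation}

For $k=1$ this holds because $r_0=\delta$. Let $k\ge2$, and note that the $k$-th coordinate is monotone along $P_k$. If $|z_k-x_k|\ge r_{k-1}$, the subarc from $x$ to $z$ meets at most $2|z_k-x_k|/r_{k-1}$ copies. Hence
\[
|u_k(z)-u_k(x)|\le2|z_k-x_k|/m\le2W_k(z_k-x_k).
\]
Otherwise the subarc meets at most one copy. If it meets none, then $u_k(z)=u_k(x)$. If it meets one, slide $x$ and $z$ along the links onto that copy. This changes neither $u_k$ nor the first $k-1$ coordinates, so the induction hypothesis gives \eqref{eq:snake}.

Now take $P=P_d$, $S=P\cap\delta\Z^d$, $u=u_d/2$ and $f(x)=\sum_{l<d}x_l^2/r_l$. Then $|\nabla f|\le2\sqrt d$ on $S$, and $B_f(z,x)=\sum_{l<d}W_l(z_l-x_l)$. Lemma \ref{lem:build}(b) gives $\D_c(P,\eps)\ge1/(16m)$. Since $S\subseteq[0,1]^d$, the ball in that lemma can be taken independent of $\eps$. This proves (i).

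\subsection{Example: A zigzag along a segment or a cusp}
Let $0\le\beta<1$, $\delta=\eps/3$ and $T=\delta^\beta$. The part of $\Omega^\beta$ with $x_d\le T$ lies within $\delta$ of the $x_d$-axis. Given $\ell\le T/4$, let $J=\lfloor T/\ell\rfloor-1$ and define
\begin{align*}
Z_j&=\{(-1)^j\delta\mathbf e_1+t\mathbf e_d:j\ell\le t<(j+1)\ell\}\qquad(0\le j<J),\\
Z_J&=\{(-1)^J\delta\mathbf e_1+t\mathbf e_d:J\ell\le t\le T\},\qquad Z'=\Omega^\beta\cap\{x_d>T\}.
\end{align*}
Their union $S$ satisfies $d_H(S,\Omega^\beta)\le2\delta<\eps$. Give the label $j$ to $Z_j$ and the label $J$ to $Z'$. Set $u=j\delta/2$ at points with label $j$, so that $\osc_Su\ge\delta T/(4\ell)$.

Let $x,z\in S$ have labels $i<j$. If $z\in Z_{i+1}$, then $x_1=-z_1=\pm\delta$. For $f(x)=|x_1|$ we then have $B_f(z,x)=B_f(x,z)=2\delta\ge|u(z)-u(x)|$. In all other cases, with $N=\max(1,j-i-1)$,
\begin{equation}\label{eq:zig}
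\min(z_d,T)-x_d\ge N\ell,\qquad|u(z)-u(x)|\le N\delta.
\end{equation}
We make two choices of $\ell$.

First take $\ell=\sqrt{\delta T}$, which is at most $T/4$ for small $\eps$. Let $f(x)=|x_1|+\zeta(x_d)$, where $\zeta'(0)=0$ and $\zeta''=\frac2T\mathbf 1_{[0,T]}$. For pairs satisfying \eqref{eq:zig}, both $B_f(z,x)$ and $B_f(x,z)$ are at least $N^2\ell^2/T\ge N\delta$. Lemma \ref{lem:build}(a) gives the lower bound $C^{-1}\eps^{(1+\beta)/2}$, for $c_p$ and $\tilde c_p$ and all $p>1$. The case $\beta=0$ completes the proof of (iv).

Next suppose $\beta<1/(1+\alpha)$, and take $\ell=\delta^{1/(1+\alpha)}$ and $f(x)=|x_1|$. Again $\ell\le T/4$ for small $\eps$. Under \eqref{eq:zig} we have $|z_d-x_d|^{1+\alpha}\ge N\delta$. Lemma \ref{lem:build}(b) gives the lower bound $C^{-1}\eps^{\beta+\alpha/(1+\alpha)}$.

If $\beta\ge1/(1+\alpha)$, the exponent $\beta+\alpha/(1+\alpha)$ is at least $1$ and does not attain the minimum defining $\tau(\alpha,\beta)$. The exponent $\alpha$ can attain it only when $\alpha<1$, and then Section \ref{sec:equal} applies. This proves (ii).

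\subsection{Example: The square root of the logarithm}
Let $\Omega$ satisfy Assumption \ref{ass:cusp} with $\beta=1$, and translate it so that $B(0,r_0)\subseteq\Omega$ for some $r_0>0$. We use a potential with a conical point at the origin, and a support whose directions are misaligned between consecutive spherical shells. Put
\[
m=\big\lceil\sqrt{\log(1/\eps)}\,\big\rceil,\qquad\delta=\frac{a\eps}8,\qquad\ell=\frac{m\delta}{2\pi}.
\]

\emph{The support.} For $j\ge1$, let $A_j=\{(j-1)\ell<|x|\le j\ell\}$ and $n_j=m2^{\lfloor\log_2j\rfloor}$, so that $mj/2<n_j\le mj$. Define
\[
\Theta_j=\frac\pi{n_j}\Z\quad(j\text{ even}),\qquad\Theta_j=\frac\pi{n_j}\Big(\Z+\frac14\Big)\quad(j\text{ odd}).
\]
For odd $j\ge3$, both $\Theta_{j-1}$ and $\Theta_{j+1}$ are contained in $\frac\pi{2n_j}\Z$, which is at distance $\pi/(4n_j)$ from $\Theta_j$. Hence
\begin{equation}\label{eq:angles}
\dist(\Theta_i,\Theta_{i+1})\ge\frac{\pi}{8mi}\qquad(i\ge2).
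\end{equation}
Let $\vartheta(x)\in[0,\pi]$ be the angle between $x$ and $\mathbf e_1$, and set
\[
S^*=\bigcup_{j\ge1}\{x\in A_j:\vartheta(x)\in\Theta_j\},\qquad S=S^*\cap\Omega.
\]
A point of $A_j$ can be brought into $S^*$ by a rotation of angle at most $\pi/n_j$. So every point of $\R^d$ is within $\delta$ of $S^*$. For $z\in\Omega$, the ball of Assumption \ref{ass:cusp} with $t=\eps/4$ has radius $2\delta$, and therefore contains a point of $S$. Thus $d_H(S,\Omega)\le\eps/2$.

\emph{The potentials.} Let $f(x)=\zeta(|x|)$, where
\[
\zeta'(t)=1+m^{-2}\log(1+t/\ell),\qquad\zeta''(t)=\frac1{m^2(t+\ell)}.
\]
This function is convex, and $|\nabla f|\le3$ on $S$ for small $\eps$. Define
\[
u=\frac{\ell}{64m^2}\log\max(j,2)\quad\text{on }S\cap A_j.
\]
If $\theta$ is the angle between $x$ and $z$, then
\begin{equation}\label{eq:radial}
B_f(z,x)=\int_{|x|}^{|z|}(|z|-t)\,\zeta''(t)\di t+\zeta'(|x|)\,|z|\,(1-\cos\theta),
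\end{equation}
and both terms are non-negative. We check Lemma \ref{lem:build}(a) for two points lying, in either order, in shells $A_i$ and $A_j$ with $i<j$.

Suppose $j\ge i+2$. Each intermediate shell $A_k$ contributes at least $\ell/(2m^2(k+1))$ to the integral in \eqref{eq:radial}. Using $1/i\le3/(i+2)$ and $1/k\le2/(k+1)$, we get
\[
B_f(z,x)\ge\frac\ell{2m^2}\sum_{k=i+1}^{j-1}\frac1{k+1}\ge\frac\ell{10m^2}\sum_{k=i}^{j-1}\frac1k\ge\frac\ell{10m^2}\log\frac ji\ge|u(z)-u(x)|.
\]

Suppose $j=i+1$. If $i=1$, then $u(z)=u(x)$. If $i\ge2$, both points have norm at least $i\ell/2$, and $\theta\ge|\vartheta(x)-\vartheta(z)|\ge\pi/(8mi)$ by \eqref{eq:angles}. Since $1-\cos\theta\ge2\theta^2/\pi^2$, the last term of \eqref{eq:radial} gives
\[
B_f(z,x)\ge\frac{\ell}{64m^2i}\ge\frac{\ell}{64m^2}\log\frac{i+1}i=|u(z)-u(x)|.
\]

Finally, $S$ meets every shell with $j\le r_0/\ell$. For small $\eps$, Lemma \ref{lem:build}(a) therefore yields
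\[
\D_c(\Omega,\eps)\ge\frac{\ell}{128m^2}\log\frac{\lfloor r_0/\ell\rfloor}{2}\ge\frac{\eps\log(1/\eps)}{Cm}\ge C^{-1}\eps\sqrt{\log(1/\eps)}.
\]
This proves the second assertion of (iii), and completes the proof of Theorem \ref{thm:sharp}. \qed

\end{document}
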